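# What Does Follow-The-Best-Interval Learn? Switching Thresholds in Non-Stationary A/B/C Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-The-Best-Interval (FTBI), introduced by Muñoz Medina, Vassilvitskii and Yin, chooses among versions of a system whose rewards are i.i.d. on each of $N$ unknown segments. It has no explicit switching threshold, but its largest weight acts as one. We ask what value this threshold learns, and how far shifts can inflate it.

The answer to the second question depends on whether there is a third version. With gap $\Delta$ and a long horizon $T$, the worst-case regret of FTBI is $\Theta((N^2+N\log^2T)/\Delta)$ for two versions and $\Theta((N^3+N\log^2T)/\Delta)$ for any larger fixed number. When there are few shifts and all intervals are used, the threshold is the right one. From it we obtain a deterministic, parameter-free algorithm that stores one number per version. For fixed $N$, it attains the minimax regret with the exact leading constant, simultaneously for all noise levels.

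## 1 Introduction

An agent that monitors an A/B test must decide how large a lead justifies replacing the version in production. If it demands too little, it chases noise. If it demands too much, it reacts late to real changes. The right amount depends on reward distributions that the agent does not know.

The FTBI algorithm [1] appears to avoid this decision. It records its regret against each version on each dyadic interval, and plays the version with the largest active record. The record of the version being played does not move, so a challenger must climb to it. The largest record is therefore a switching threshold, set by the algorithm's own past mistakes. This paper studies that threshold.

Section 2 gives the model and Section 3 the algorithms. Section 4 states the results and derives them from lemmas proved in the Appendix.

### 1.1 Expert Learning

We treat the $K$ versions as experts. For $K=2$, the regret bound in [1] is $O(N^2\log^3T/\Delta^3)$. FTBI does much better in the experiments there, including those with $K>2$, and its authors suggest that the analysis can be improved to match.

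We determine its worst-case regret for every fixed $K$. The dependence on $\Delta$ and $T$ can be improved, but the factor $N^2$ cannot, and with three versions it becomes $N^3$. The reason is that the threshold $M$ rises whenever the lead changes hands. With two versions, drift quickly ends each contest for the lead, and a shift adds about $1/\Delta$ to $M$. With three, two equally poor versions can trade the lead during the $M/\Delta$ rounds that the best one needs to catch up. This adds $\sqrt{M/\Delta}$.

We then put the threshold to use. Replacing the dyadic intervals by all intervals makes FTBI cheaper to run, and following the result lazily gives regret
$$(N-1)\frac{\ln T}{\theta}+O(\ln^{2/3}T)$$
for fixed $N$. Here $\theta\ge 2\Delta$ is a signal-to-noise exponent unknown to the algorithm. No algorithm has a smaller leading constant, even one that is told every parameter.

### 1.2 Related work

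Shifting regret goes back to Herbster and Warmuth [2]. In our setting the benchmark is AdaNormalHedge [3], with regret $O(N\ln(KT)/\Delta)$ up to doubly logarithmic factors. It takes time $O(Kt)$ in round $t$, or $O(K\log t)$ at some cost in regret. Wei, Hong and Lu [4] give bounds in terms of total variance. Gafni, Iyengar and Zeevi [5] track a shifting mean under squared loss with nearly optimal order of regret. None of these results identifies a leading constant. We know of no earlier exact constant for the present problem, and of no earlier lower bound for FTBI. Our improvement on [3] concerns stochastic rewards and fixed $N$; AdaNormalHedge also handles adversarial rewards and growing $N$.

Several ingredients are borrowed. The all-interval recursion is that of Page's CUSUM [6] and of regret matching$^+$ [7]. Lau and Gandy [8] study CUSUM charts with a fixed upper boundary for repeated changes between known distributions. Tuning an algorithm by its own accumulated losses, and charging Follow-The-Leader (FTL) for changes of leader, both appear in [9]. The exponent $\theta$ is the Cramér–Lundberg exponent, known in learning theory through the central condition [10]. Theorem 3 combines Lai's change of measure [11] with the block argument of Garivier and Moulines [12].

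## 2 Setup

In each round $t\le T$ the agent picks a version in $[K]$ and then sees the whole vector $r_t\in[0,1]^K$. An environment fixes times $0=\tau_0<\dots<\tau_N=T$ in advance. The reward vectors are independent, and identically distributed within each segment $\mathcal T_i=(\tau_{i-1},\tau_i]$. Let $k_i^*$ be the version with the largest mean on $\mathcal T_i$.

**Definition 1.** The shifting pseudo-regret of an agent that picks $y_1,\dots,y_T$ is
$$R_T=\sum_{i}\sum_{t\in\mathcal T_i}\mathbb E\,[r_t(k_i^*)-r_t(y_t)].$$

**Definition 2.** For $\Delta\in(0,1)$, the class $\mathcal C(N,\Delta)$ contains the environments with at most $N$ segments in which the mean of $k_i^*$ exceeds every other mean by at least $\Delta$. The subclass $\mathcal C(N,\Delta,\theta)$ also requires
$$\mathbb E\,e^{\theta(r_t(k)-r_t(k_i^*))}\le1\qquad\text{for all } i,\ k \text{ and } t\in\mathcal T_i .$$

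Let $\theta_\Delta=\ln\frac{1+\Delta}{1-\Delta}\ge2\Delta$. By convexity, a variable $Y\in[-1,1]$ with mean at most $-\Delta$ has $\mathbb Ee^{\theta Y}\le\cosh\theta-\Delta\sinh\theta$, which is at most $1$ for $0\le\theta\le\theta_\Delta$. Hence $\mathcal C(N,\Delta)=\mathcal C(N,\Delta,\theta_\Delta)$. Larger values of $\theta$ describe less noisy environments.

## 3 Follow-The-Best-Interval and a Lazy Variant

Let $\mathcal I$ consist of the dyadic intervals $[j2^n,(j+1)2^n-1]$ with $j\ge1$ and $n\ge0$. Write $x_t$ for the choice of FTBI, and set
$$w(k,J)=\sum_{s\in J}\big(r_s(k)-r_s(x_s)\big),\qquad Q_t(k)=\max_{[p,q]\in\mathcal I:\ p\le t+1\le q}w(k,[p,t]).$$
Empty sums are zero. FTBI picks $x_{t+1}\in\arg\max_kQ_t(k)$, with ties broken by any rule that depends only on the past. We call $Q_t(k)$ the *weight* of $k$ and $M_t=\max_kQ_t(k)$ the *threshold*. The definition gives
$$0\le Q_t(k)\le\big(Q_{t-1}(k)+r_t(k)-r_t(x_t)\big)^+,\tag{1}$$
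$$w(k,[p,s])\le Q_{s-1}(x_s)+1\qquad\text{for } s\in[p,q]\in\mathcal I.\tag{2}$$

If $\mathcal I$ is replaced by all intervals, the second inequality in (1) becomes an equality, so $K$ numbers suffice to run the algorithm. Our variant runs this recursion in the background, with a constant head start. It deploys the background choice only when the deployed version has fallen well behind.

> **Algorithm 1: Lazy FTBI**
>
> Set $Q_0(k)=8$ for all $k$, and $x_1=y_1=1$. For $t=1,2,\dots$:
> 1. Deploy $y_t$ and observe $r_t$.
> 2. Set $Q_t(k)=(Q_{t-1}(k)+r_t(k)-r_t(x_t))^+$ for all $k$.
> 3. Let $M_t=\max_kQ_t(k)$, and let $x_{t+1}$ be the first version attaining it.
> 4. If $Q_t(y_t)\ge M_t-M_t^{2/3}$, set $y_{t+1}=y_t$. Otherwise set $y_{t+1}=x_{t+1}$.

Each round takes $O(K)$ operations. Properties (1) and (2) still hold, and $M_t$ is now nondecreasing.

## 4 Analysis

Let $\alpha=2$ if $K=2$ and $\alpha=3$ if $K\ge3$.

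**Theorem 1.** *For every $K\ge2$ there are constants $c,C>0$ such that, for all $N\ge1$, $\Delta\le1/2$ and $T\ge C(N/\Delta)^{20}$, FTBI satisfies*
$$c\,\frac{N^\alpha+N\ln^2T}{\Delta}\ \le\ \sup_{\mathcal C(N,\Delta)}R_T\ \le\ C\,\frac{N^\alpha+N\ln^2T}{\Delta}.$$
*The upper bound holds for all $T\ge2$.*

In particular, the two-version bound of [1] does not extend to three versions.

**Theorem 2.** *Fix $K,N,\Delta$ and $\theta\ge\theta_\Delta$. As $T\to\infty$, Lazy FTBI satisfies*
$$\sup_{\mathcal C(N,\Delta,\theta)}R_T\le(N-1)\frac{\ln T}{\theta}+O(\ln^{2/3}T).$$
*For all $T$ and $N$, the expected number of changes of the deployed version is at most $C_{K,\Delta}N$.*

**Theorem 3.** *Fix the same parameters. Every algorithm, even a randomized one that knows them and knows $T$, satisfies*
$$\sup_{\mathcal C(N,\Delta,\theta)}R_T\ge(1-o(1))(N-1)\frac{\ln T}{\theta}.$$

Thus for $N\ge2$ the minimax regret over $\mathcal C(N,\Delta)$ is asymptotic to $(N-1)\ln T\big/\ln\frac{1+\Delta}{1-\Delta}$.

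### 4.1 Proof Sketch

Let $\mathcal F_t$ be the history through round $t$, including $x_{t+1}$. Let $Z(k,J)$ be $w(k,J)$ with each summand centered by its conditional mean given the past.

When working in one segment, we rename the versions so that their gaps to the best mean are $0=\delta_1<\delta_2\le\dots\le\delta_K$. For $J$ inside the segment,
$$w(k,J)=\sum_{s\in J}(\delta_{x_s}-\delta_k)+Z(k,J).$$
Put $U_t=\max_{k\ge2}Q_t(k)$. Version 1 gains only in rounds $s$ where another version is chosen, and then $M_{s-1}=U_{s-1}$. So (1) and (2) give
$$M_t\le\max\Big\{M_u,\ 1+\max_{u\le s\le t}U_s\Big\},\qquad w(1,I)\le1+\max_{s\in I}U_{s-1}\quad(I\in\mathcal I).\tag{3}$$

Both upper bounds rest on a deterministic lemma. It says that suboptimal weights rise only by the size of the noise, and then drain away.

**Lemma 1.** *Let $(u,v]$ lie in one segment and let $A\ge1$. For $k\ge2$, let $b_k$ be the least power of two that is at least $3A/\delta_k$. Let*
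$$z(n)=1+\max\{|Z(j,J)|:\ j\in[K],\ J\subseteq(u,v]\text{ an interval},\ |J|\le n\}.$$
*Suppose $U_u+Kz(2b_2)\le A$. Then for all $k\ge2$ and $t\in[u,v]$:*

*(a) $Q_t(k)\le U_u+Kz(2b_2)$;*

*(b) if $t\ge u+2b_k$, then $Q_s(k)=0$ for some $s\in(t-2b_k,t]$;*

*(c) if $t\ge u+2Kb_k$, then $Q_t(k)\le Kz(2b_k)$.*

Let $\lambda=\ln(2KT^4)$, and let $\mathcal G$ be the event that $|Z(k,J)|\le\sqrt{2\lambda|J|}$ for all $k$ and all intervals $J\subseteq[T]$. The Azuma–Hoeffding inequality gives $\mathbb P(\mathcal G)\ge1-T^{-2}$. Put
$$B=400K^2\lambda/\Delta,\qquad H_i=\max\{M_{\tau_i},B\}.$$

**Lemma 2.** *For both algorithms, with $C$ depending only on $K$:*

*(a) on $\mathcal G$, we have $H_i\le2H_{i-1}$ and $w(k_i^*,\mathcal T_i)\le C(H_{i-1}+B\ln T)$;*

*(b) $\mathbb EH_i\le C(B+i^{\alpha-1}/\Delta)$.*

For FTBI, $R_T=\sum_i\mathbb E\,w(k_i^*,\mathcal T_i)$, and the complement of $\mathcal G$ contributes at most $1/T$. Summing Lemma 2 over the segments proves the upper bound of Theorem 1.

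The lower bound follows from the next two lemmas, which assume the conditions of that theorem. For bounded $N$ the first one suffices.

**Lemma 3.** *On some environment in $\mathcal C(N,\Delta)$, FTBI has $R_T\ge cN\ln^2T/\Delta$.*

**Lemma 4.** *If $N$ exceeds an absolute constant, then on some environment in $\mathcal C(N,\Delta)$, FTBI has $R_T\ge cN^\alpha/\Delta$.*

We turn to Lazy FTBI. Let $\Sigma$ count the times $t\le T$ with $y_{t+1}\ne y_t$.

**Lemma 5.** *Uniformly over $\mathcal C(N,\Delta,\theta)$, Lazy FTBI satisfies (a) $\mathbb EM_T\le\theta^{-1}\ln T+O(\ln^{2/3}T)$ and (b) $\mathbb E\Sigma\le C_{K,\Delta}N$.*

We can now prove Theorem 2. The background choices pay at most one threshold per segment, because $w(k_i^*,\mathcal T_i)\le M_{\tau_i}\le M_T$. Laziness refunds one of these payments. Indeed, $M_t\ge8$ implies $Q_{t-1}(y_t)\ge4$, so the weight of the deployed version is never clipped at zero. Therefore
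$$\sum_{t=1}^T\big(r_t(x_t)-r_t(y_t)\big)=\sum_{t=1}^T\big(Q_{t-1}(y_t)-Q_t(y_t)\big)=8-Q_T(y_{T+1})+\sum_{t=1}^T\big(Q_t(y_{t+1})-Q_t(y_t)\big).$$
The last sum has $\Sigma$ nonzero terms, each at most $M_T^{2/3}+2$. Also $Q_T(y_{T+1})\ge M_T-M_T^{2/3}$. Adding the background regret gives
$$R_T\le(N-1)\,\mathbb EM_T+8+\mathbb E\big[(1+\Sigma)(M_T^{2/3}+2)\big].$$
On $\mathcal G$, Lemma 2 gives $M_T\le2^NB=O(\ln T)$. Off $\mathcal G$ we use $M_T\le T+8$ and $\Sigma\le T$. By Lemma 5(b) the last expectation is $O(\ln^{2/3}T)$, and Lemma 5(a) finishes the proof. ∎

## 5 Conclusion

The largest weight of FTBI is a self-tuned switching threshold. With all intervals and a fixed number of shifts, it leads to an algorithm that is minimax optimal to first order. Many shifts can inflate the threshold of FTBI, linearly with two versions and quadratically with more. We have not optimized the dependence on $K$, and we make no optimality claim for Lazy FTBI when $N$ grows with $T$.

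# Appendix

## A Proof of Lemma 1

We use induction on $t$. By (a) at earlier times, $U_s\le A$ for $u\le s<t$.

For (b), the rounds $(t-2b_k,t]$ contain some $I=[p,q]\in\mathcal I$ of length $b_k$. By (3), $w(1,I)\le A+1$. Since $2z(2b_2)\le A$,
$$w(k,I)=w(1,I)-\delta_kb_k+Z(k,I)-Z(1,I)\le(A+1)-3A+(A-2)<-A.$$
If $Q(k)$ were positive throughout $I$, then (1) would give $Q_q(k)\le A+w(k,I)<0$. This proves (b).

For (a) and (c), let $s\in[u,t]$ be the latest time such that $s=u$, or $Q_s(k)=0$, or $x_s>k$. By (b), $t-s<2b_k$. On $(s,t]$ the weight of $k$ is positive and only versions at least as good as $k$ are chosen. Hence
$$Q_t(k)\le Q_s(k)+Z(k,(s,t])\le Q_s(k)+z(2b_k)-1.$$
If $s=u$ or $Q_s(k)=0$, stop. Otherwise $x_s>k$ and $Q_s(k)\le Q_{s-1}(x_s)+1$, and we repeat the step for version $x_s$ at time $s-1$.

The version index increases at each repetition, so there are fewer than $K$ steps. Since $b_j$ is nonincreasing in $j$, each step adds at most $z(2b_k)$ and moves back at most $2b_k$ rounds. We end at a zero weight or at time $u$, which proves (a). If $t\ge u+2Kb_k$ we cannot reach time $u$, which proves (c). ∎

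## B Proof of Lemma 2

Constants depend only on $K$. Write $\mathcal T_i=(u,v]$ and $H=H_{i-1}$.

**The weights.** On $\mathcal G$ we have $z(n)\le2\sqrt{\lambda n}$. Since $b_2<6A/\Delta$, every $A\ge2B$ satisfies
$$Kz(2b_2)\le2K\sqrt{12\lambda A/\Delta}\le A/4.$$
So Lemma 1 applies from any time at which $U\le A/2$, and it gives $U\le A/4$ after at most $12KA/\Delta$ further rounds.

Taking $A=2H$ shows that $U\le3H/2$ on the whole segment. By (3), $M\le2H$ on the segment, and so $H_i\le2H$. Now apply the lemma repeatedly, halving $A$ as long as it remains at least $2B$. This gives
$$U_t\le B\qquad\text{for } t\ge u+L,\quad\text{where } L=48KH/\Delta.$$
From here on, $b_k$ refers to $A=2H$.

**The regret.** We remain on $\mathcal G$. By the geometric covering lemma [13], every interval of positive integers is a disjoint union of members of $\mathcal I$, at most two of each length. Partition $\mathcal T_i$ in this way.

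By (3), a piece $I=[p,q]$ with $p-1\ge u+L$ has $w(1,I)\le B+1$. These pieces contribute $O(B\ln T)$. At most one other piece is longer than $L$, and it contributes at most $2H+1$.

Consider a remaining piece, so that $|I|\le L$. Call $k\ge2$ *fast* if $2Kb_k\le|I|$. Let $s$ be the last round of $I$ in which a fast version $k$ is chosen, or $s=p-1$ if there is none. When $s\ge p$ there are two cases.

- If $s>u+2Kb_k$, then (2) and Lemma 1(c) give $w(1,[p,s])\le1+2K\sqrt{\lambda|I|}$.
- Otherwise $I$ contains round $u+2Kb_k$. Fewer than $K$ pieces are of this kind, and each has $w(1,[p,s])\le2H+1$.

The rest of the piece satisfies
$$w(1,(s,q])\le|I|\sum_{k\ge2:\ 2Kb_k>|I|}\delta_k+2\sqrt{\lambda|I|}.$$
Summed over the pieces, the first term is at most $\sum_{k\ge2}8Kb_k\delta_k=O(H)$. The square-root terms form a geometric series with sum $O(\sqrt{\lambda L})=O(H)$. This proves (a).

**Growth for general $K$.** On $\mathcal G$, we have $U\le H/2$ after the first $2Kb_2\le24KH/\Delta$ rounds. Apply Lemma 1(a) to those first rounds alone. With (3), it gives $H_i\le H+1+K(1+Y)$, where $Y$ is the largest $|Z(j,J)|$ within them. Doob's inequality gives $\mathbb E[Y\mid\mathcal F_u]=O(\sqrt{H/\Delta})$.

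Off $\mathcal G$ we have $H_i\le H+T$. By Jensen's inequality,
$$\mathbb EH_i\le\mathbb EH_{i-1}+C\sqrt{\mathbb EH_{i-1}/\Delta}\le\Big(\sqrt{\mathbb EH_{i-1}}+\frac{C}{2\sqrt\Delta}\Big)^2.$$
Since $H_0=B$, this proves (b) with $\alpha=3$.

**Growth for $K=2$.** Unrolling (1),
$$Q_t(2)\le\max\Big\{H+w(2,(u,t]),\ \max_{u\le s\le t}w(2,(s,t])\Big\}.$$
For each $s\ge u$, the process $e^{2\Delta w(2,(s,t])}$ is a supermartingale on the segment. By Ville's inequality, $\mathbb E\max_tw(2,(u,t])\le1/(2\Delta)$, and the second term ever exceeds $B$ with probability at most $Te^{-2\Delta B}\le1/T$. Now (3) gives $\mathbb EH_i\le\mathbb EH_{i-1}+O(1/\Delta)$. ∎

## C Proof of Lemma 3

Let $P_k$ be the distribution in which version $k$ receives $\xi\sim\mathrm{Bernoulli}(\frac{1+\Delta}2)$ and every other version receives $1-\xi$. We first bound the cost of learning a threshold from scratch.

**Lemma 6.** *Let $I\in\mathcal I$ have length $\ell\ge C\Delta^{-10}$, where $C$ is a large absolute constant. Suppose that rewards on $I$ follow $P_1$ and that FTBI has $M=0$ just before $I$. Conditionally on the past,*
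$$\mathbb E\,w(1,I)\ge\frac{\ln\ell}{20\Delta},\qquad\mathbb P\Big(w(1,I)\ge\frac{\ln\ell}{40\Delta}\Big)\ge\frac1{100}.$$

*Proof.* Number the rounds of $I$ from $1$ to $\ell$. Let $\theta=\theta_\Delta\in[2\Delta,3\Delta]$, and put
$$X_t=w(1,[1,t]),\qquad S_t=\sum_{s\le t}\big(r_s(2)-r_s(1)\big),\qquad\rho=\mathbb EX_\ell.$$
Then $\rho$ is $\Delta$ times the expected number of suboptimal choices. Unrolling (1),
$$M_t\le X_t+\max_{s\le t}(-X_s)+\max_{s\le t}(S_t-S_s).$$
Both $e^{-\theta X_t}$ and $e^{\theta S_t}$ are martingales. Ville's inequality, with time reversal for the last term, gives $\mathbb EM_t\le\rho+2/\theta$.

Let $h=\lfloor\ln\ell/(2\theta)\rfloor$, and suppose that $\rho+2/\theta\le h/2$. Then $\mathbb P(M_t<h)\ge1/2$ for every $t$. Cut $I$ into dyadic blocks of length $b\in(2h/\Delta,4h/\Delta]$.

The walk $S$, continued forever, gains $h$ with probability $e^{-\theta h}\ge\ell^{-1/2}$. Conditioned on doing so, it has drift $+\Delta$ until then, and takes expected time $h/\Delta$. So in each block, independently of the past, it gains $h$ before the last round with probability at least $\ell^{-1/2}/2$.

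If also $M<h$ at the start of the block, a suboptimal version is chosen in it. Otherwise $Q(1)$ would stay below $h$ while $Q(2)$ reached $h$. Thus
$$\frac h2\ge\rho\ge\Delta\cdot\frac\ell b\cdot\frac{\ell^{-1/2}}4\ge\frac{\Delta^2\sqrt\ell}{16h}.$$
This implies $\Delta^4\sqrt\ell\le\ln^2\ell$, which is false for large $C$. Hence $\rho>h/2-2/\theta\ge\ln\ell/(20\Delta)$.

Finally, (1) and (3) give $X_\ell\le1+\max_{J\subseteq I}w(2,J)$. By Ville's inequality and a union bound over starting points, this exceeds $1+\ln\ell/\Delta$ with probability at most $1/\ell$. So for $y>0$,
$$\rho\le y+(1+\ln\ell/\Delta)\,\mathbb P(X_\ell\ge y)+1.$$
Taking $y=\ln\ell/(40\Delta)$ proves the second claim. ∎

To prove Lemma 3, let $L$ and $\ell$ be the largest powers of two not exceeding $T/N$ and $T^{3/4}$, respectively. Alternate between $P_1$ and $P_2$, starting a new segment at round $jL+\ell$ for $1\le j<N$. Consider the intervals
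$$I=[jL+2^n,\ jL+2^{n+1}-1],\qquad0\le j<N,\quad2\ell\le2^n<L.$$
There are $\Omega(N\ln T)$ of them. They are dyadic and disjoint, and each lies in one segment. By Lemma 6, it suffices to show that $M=0$ just before each one with probability at least $1/2$.

A member of $\mathcal I$ that starts before $I$ and meets $I$ must contain $[jL,jL+2\ell-1]$. For $j=0$ there is no such member. For $j\ge1$, every version is suboptimal in at least $\ell$ of these rounds. So on $\mathcal G$, every sum $w(k,\cdot)$ that such an interval carries into $I$ is at most
$$D-\Delta\ell+\sqrt{2\lambda T},$$
where $D$ is the sum of the gaps of all $T$ choices. The upper bound of Theorem 1 gives $\mathbb ED=R_T=O(T^{1/4})$, whereas $\Delta\ell\ge T^{0.7}/2$. Markov's inequality completes the proof. ∎

## D Proof of Lemma 4

We need a fact about random walks. Take a $\pm1$ walk from $0$ with drift $\beta$, where $|\beta|\le\min\{1/2,n^{-1/2}\}$. At each visit to $0$ before time $n$, guess the next step using only the past. There are absolute constants $c_1,\gamma>0$ such that
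$$\mathbb P(\text{at least } c_1\sqrt n\text{ guesses are wrong})\ge2\gamma.\tag{4}$$
Indeed, the walk is at $0$ at time $2i<n$ with probability $\binom{2i}i4^{-i}(1-\beta^2)^i=\Theta((i+1)^{-1/2})$. So the number of visits has mean $\Theta(\sqrt n)$ and, by the Markov property, second moment $O(n)$. Each guess is wrong with conditional probability at least $1/4$, and the Paley–Zygmund inequality gives (4).

**Blocks.** Let $I^*=[2^\nu,2^{\nu+1}-1]$ be the longest interval of this form in $[T]$. Just before it, $M=0$. Put $X_t=w(1,[2^\nu,t])$.

Cut $I^*$ into dyadic blocks of length $\ell$, the largest power of two not exceeding $\sqrt T$. Each block that we use begins with an *active part* of at most $\ell/4$ rounds. All other rounds of $[T]$ have rewards $(1,0,\dots,0)$.

At every block boundary, $Q(k)=0$ for all $k\ge2$. To see this by induction, note that these weights can increase only in the active part, so they stay at most $\ell/4$ in the next block $J$. By (2), applied at the last round of $J$ in which version 1 is not chosen, $w(1,J)\le\ell/4+1$. Hence $w(k,J)\le w(1,J)-\ell/2\le0$. The elapsed part of any dyadic interval crossing a boundary is a union of whole blocks, and the claim follows.

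For the same reason, $Q(1)=X$ at a boundary, provided that $X$ has been nonnegative at all boundaries so far.

**Cycles.** The *challengers* are version 2 if $K=2$, and versions 2 and 3 otherwise. For an integer $a$, a *cycle of size $a$* is a block whose active part has the following two phases. Versions beyond the third receive $0$.

| | $K=2$ | $K\ge3$ |
|---|---|---|
| Phase 1 | $6a$ rounds of $(0,1)$ | $4a$ rounds of $(0,1,\frac12)$, then $4a$ rounds of $(0,\frac12,1)$ |
| Phase 2, of $\lfloor3a/\Delta\rfloor$ rounds | $P_1$ | $(\frac12+\Delta,\ \xi,\ 1-\xi)$, with $\xi$ a fair coin |

A cycle uses at most four segments, each with gap at least $\Delta$.

Let $G_t(k)$ be the sum of $r_s(k)-r_s(1)$ since the start of the block. For each challenger it equals $6a$ after Phase 1, and then has drift $-\Delta$. Call the cycle *clean* if these sums stay within $a/2$ of their means throughout Phase 2. By Hoeffding's maximal inequality, this fails with probability at most $4e^{-a\Delta/24}$.

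Put $d(a)=1/\Delta$ if $K=2$, and $d(a)=\sqrt{a/\Delta}$ otherwise.

**Lemma 7.** *Suppose that a cycle of size $a$ starts with $Q(1)=X=m\ge4a$, and that $a\Delta$ exceeds a large absolute constant. Then:*

*(a) its first $4a$ rounds cost regret $4a$;*

*(b) if it is clean, it ends with $X\ge m$;*

*(c) if $m\le5a$, then with probability at least $\gamma$ it is clean and ends with $X\ge m+c_2d(a)$, where $c_2>0$ is absolute.*

*Proof.* Give version 1 the *score* $m$ and each challenger the score $G_t(k)$. Let $V_t(k)=X_t-m+\mathrm{score}_t(k)$. This is $X_t$ for version 1, and it is $w(k,\cdot)$ on the elapsed part of the block for a challenger.

We claim that $Q=V$ for these versions during the active part of a clean cycle, and that $M$ does not decrease there. The remaining versions keep weight zero.

Assume the claim up to time $t-1$. The value $V(x_t)$ does not change in round $t$, so $\max V_t\ge M_{t-1}\ge m$. Hence
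$$V_t(k)\ge\mathrm{score}_t(k)-(\text{top score}-m).$$
The right side is nonnegative in each of the following periods.

- In the first $4a$ rounds, the top score is $m$ and all scores are nonnegative.
- In the rest of Phase 1, the top score exceeds $m$ by at most $2a$, and all scores are at least $2a$.
- In Phase 2, the top score exceeds $m$ by at most $5a/2$, and all scores are at least $5a/2$.

Thus (1) gives $Q_t\le V_t$. The reverse inequality holds because $I^*$ and the block belong to $\mathcal I$, so the claim is proved. In other words, FTBI runs FTL on the scores. It plays version 1 in the first $4a$ rounds, which gives (a).

After the active part, $X$ does not decrease and $Q(1)=X$. Until version 1 is chosen, $X$ rises by one per round and the challengers' values $V\le\ell/4$ stay fixed. So $X$ ends at least as large as $M$ was at the end of the active part. This gives (b).

For (c), note that $M$ rises by one whenever two versions share the top score and the chosen one loses the round by one.

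If $K=2$, all rewards so far are integers, so $G(2)-m$ enters Phase 2 at an integer in $[a,2a]$. In a clean cycle it hits zero within $\lceil5a/(2\Delta)\rceil$ rounds, leaving at least $n=\lfloor\Delta^{-2}\rfloor$ rounds. Apply (4) from the hitting time.

If $K\ge3$, both challengers have scores above $5a\ge m$ during the first $n=\lfloor a/(4\Delta)\rfloor$ rounds of a clean Phase 2. Apply (4) to the symmetric walk $G(2)-G(3)$, which starts at zero.

In both cases (4) is applied to the unconditioned walk, extended if necessary, with arbitrary guesses once cleanliness has failed. Subtracting the probability of that failure, which is at most $\gamma$, proves (c). ∎

**Stages.** Let $a_0=\lceil C_0/\Delta\rceil$ for a large absolute constant $C_0$, and let $a_{j+1}=\lfloor5a_j/4\rfloor$. The active part of the first block is $\ell/4$ rounds of $P_1$. By Lemma 6 and the assumption on $T$, that block ends with $X\ge4a_0$ with probability at least $1/100$.

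It is followed by stages $j=0,1,\dots$. Stage $j$ has $n_j=\lceil2s_j/\gamma\rceil$ cycles of size $a_j$, where
$$s_j=\Big\lceil\frac{a_j}{c_2d(a_j)}\Big\rceil=\Theta\big((a_j\Delta)^{1/(\alpha-1)}\big).$$
Suppose that the stage starts with $Q(1)=X\ge4a_j$. By Lemma 7 and Chernoff's bound, all its cycles are clean and it ends with $X\ge5a_j\ge4a_{j+1}$, except with probability at most
$$4n_je^{-a_j\Delta/24}+e^{-s_j/4}.$$
For large $C_0$, these probabilities sum to at most $1/2$.

Use as many stages as the budget $3+4\sum_jn_j\le N$ allows. Since $n_j$ grows geometrically, the last stage has $n_j=\Theta(N)$ and $a_j=\Theta(N^{\alpha-1}/\Delta)$. The active parts of the cycles have length $O(N^2/\Delta^2)\le\ell/4$, and $I^*$ has more than $N$ blocks, so the construction fits.

With probability at least $1/200$, every cycle of the last stage costs $4a_j$. Pseudo-regret is the expectation of a sum of nonnegative gaps, so $R_T=\Omega(N^\alpha/\Delta)$. ∎

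## E Proof of Lemma 5

Let $u$ be a time with $u+1\in\mathcal T_i$. Put $m=M_u$, let $b=b_2$ be as in Lemma 1 for $A=2m$, and let $v=\min\{\tau_i,\ u+2(K+1)b\}$. Call $u$ *calm* if
$$K\big(1+|Z(j,J)|\big)\le m^{2/3}/2\qquad\text{for all } j\text{ and all intervals } J\subseteq(u,v].$$
The window has length $O(Km/\Delta)$. By the Azuma–Hoeffding inequality and a union bound,
$$\mathbb P(u\text{ is not calm}\mid\mathcal F_u)\le\varepsilon(m):=Ce^{-cm^{1/3}},\tag{5}$$
where $c$ and $C$ depend only on $K$ and $\Delta$. If $u$ is calm, Lemma 1 and (3) give the following.

1. $M_v\le m+m^{2/3}$.
2. For $u+2Kb\le t\le v$ we have $U_t<m\le M_t$, and hence $x_{t+1}=1$.
3. Each $Q(k)$ with $k\ge2$ vanishes at least once in any $2b$ consecutive rounds of $(u,v]$.

**Part (a).** Let $h=\ln(KT\ln T)/\theta$. Let $\mathcal E$ be the event that $\sum_{s\in J}(r_s(k)-r_s(k_i^*))<h$ for all $i$, all $k$ and all intervals $J\subseteq\mathcal T_i$. By Ville's inequality, $\mathcal E$ fails with probability at most $KTe^{-\theta h}=1/\ln T$.

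Let $u$ be the first time in $[\tau_{i-1},\tau_i)$ with $M_u\ge h$. If there is none, then $M_{\tau_i}\le h+1$. Otherwise $m\le\max\{M_{\tau_{i-1}},h+1\}$.

Suppose that $u$ is calm, that $\mathcal E$ holds and that $v<\tau_i$. By properties 2 and 3, each suboptimal weight has vanished during a run of choices of version 1 that lasts through round $v+1$. While the run continues, that weight is an interval sum of $r_s(k)-r_s(1)$, so it is below $h\le M_v$. The run therefore lasts to the end of the segment, and $M_{\tau_i}=M_v$.

So on $\mathcal E$, a calm $u$ gives $M_{\tau_i}\le m+m^{2/3}$, whether or not $v<\tau_i$. Iterating over the segments, $M_T\le h+O(h^{2/3})$ outside an event of probability at most $1/\ln T+N\varepsilon(h)=O(1/\ln T)$. That event contributes $O(1)$ to $\mathbb EM_T$, because $M_T\le2^NB$ on $\mathcal G$ and $M_T\le T+8$ always.

**Part (b).** Let $t_0<t$ be consecutive switching times in one segment, and put $y=y_t$ and $k=y_{t+1}$. Call the switch at $t$ *bad* if $k>y$ in the segment's ordering. The index can decrease at most $K-1$ times in a row, so
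$$\Sigma\le K\,(N+\text{number of bad switches}).$$

To each bad switch we assign a time $u\in[t_0,t)$. If $y\ne1$, take $u=t_0$. If $y=1$, let $u$ be the last round in $(t_0,t]$ with $x_u=1$. In both cases $Q_u(y)\ge M_u-1$. A switch requires a deficit greater than $4$, so indeed $u<t$. In both cases $x_{u+1}\ne1$, and distinct switches receive distinct times.

We show that $u$ is not calm. Suppose it were. Then $t\le v$. For $y=1$ this follows from property 2. For $y\ne1$ it follows from property 3, since $Q(y)$ stays positive until time $t$.

Let $s$ be the last time in $[u,t]$ with $Q_s(k)=0$, or $s=u$ if there is none. Then $Q_s(k)\le Q_s(y)+1$, and neither weight is clipped on $J=(s,t]$. As $\delta_k\ge\delta_y$,
$$M_t-Q_t(y)=Q_t(k)-Q_t(y)\le1+Z(k,J)-Z(y,J)\le m^{2/3}/2.$$
Since $m\le M_t$, this contradicts the switch.

By (5), the expected number of bad switches in the segment is therefore at most $\mathbb E\sum_u\mathbf 1\{x_{u+1}\ne1\}\,\varepsilon(M_u)$.

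To bound this sum, let $\sigma$ be the first time from $\tau_{i-1}$ on with $M_\sigma\ge2^{j+1}$, capped at $\tau_i$. Then $w(1,(\tau_{i-1},\sigma])\le2^{j+1}+1$. By optional stopping, the expected number of suboptimal choices made in the segment while $M<2^{j+1}$ is at most $(2^{j+1}+1)/\Delta$. Each segment thus has at most
$$\sum_{j\ge3}\varepsilon(2^j)\,\frac{2^{j+1}+1}{\Delta}\le C_{K,\Delta}$$
bad switches in expectation. ∎

## F Proof of Theorem 3

We may assume that $N\ge2$ and that the algorithm's worst-case regret is at most $\ln^2T$. Let $\beta=\tanh(\theta/2)\ge\Delta$.

We use two distributions. In each, one of versions 1 and 2 receives $\xi\sim\mathrm{Bernoulli}(\frac{1+\beta}2)$, the other receives $1-\xi$, and any further versions receive $0$. Both distributions satisfy Definition 2. Their log-likelihood ratio is $\pm\theta$, and their relative entropy is $\beta\theta$.

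Fix $\epsilon\in(0,1)$ and put $d=\lfloor(1-\epsilon)\ln T/(\beta\theta)\rfloor$. Divide the horizon into $N-1$ epochs of length $\lfloor T/(N-1)\rfloor$, ignoring any remainder. We place one shift in each epoch, in order.

Suppose that the earlier shifts have been placed, and consider the environment with no further shift. In it, the expected number of suboptimal choices is at most $\ln^2T/\beta$. The current epoch contains $\Omega(T/\ln T)$ disjoint blocks of length $d$. For one of these blocks, the event $E$ that the algorithm ever departs from the current best version within the block has probability $O(\ln^3T/T)$.

Switch distributions at the start of that block. Under the new environment, the log-likelihood ratio of the block has mean at most $(1-\epsilon)\ln T$ and variance $O(\ln T)$. It exceeds $(1-\epsilon/2)\ln T$ with probability $o(1)$. Hence
$$\mathbb P_{\rm new}(E)\le T^{1-\epsilon/2}\,\mathbb P_{\rm old}(E)+o(1)=o(1).$$
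So with probability $1-o(1)$, the algorithm plays the former best version throughout the block. Its regret there is at least $(1-o(1))\beta d$, and shifts placed in later epochs do not change this. Summing over the epochs and letting $\epsilon\to0$ completes the proof. ∎
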